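# Sharp stability of ruin probabilities under Wasserstein-type ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask what the contorted Wasserstein distance of Birghila and Pflug guarantees about the probability of ruin in the renewal model. The waiting times have a fixed law with finite mean. The claim distributions range over a contorted ball of power $s\ge1$, around a baseline with finite $s$-th moment, on which the net profit condition holds uniformly. We determine the modulus of continuity of the ruin probability up to constant factors, jointly in the initial capital $u\ge0$ and the distance $\varepsilon\le1$. It is the sum of $\varepsilon(1+u)^{1-s}$ and a weighted concentration function of a single waiting time. In particular, a Lipschitz bound with constant of order $(1+u)^{1-s}$ holds for all $u$ if and only if the waiting time has a bounded density. For $s>1$ we also find the exact large-capital asymptotics of the worst-case ruin probability. Allowing the claim distribution to drift inside the ball multiplies it asymptotically by $(s/(s-1))^s$. For $s=1$, such drift makes the worst-case ruin probability equal to one.

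*JEL code.* G22, D81.

*Keywords:* ruin probability, renewal model, contorted Wasserstein distance, concentration function, model error.

## 1 Introduction

The probability of ruin is a classical measure of the solvency of an insurance portfolio. In the renewal model of Sparre Andersen (1957) it is the tail of the maximum of a random walk. Embrechts and Veraverbeke (1982) describe its decay for a given heavy-tailed claim distribution.

In practice the claim distribution is estimated, so one needs to know how an error in it affects the ruin probability. For the equivalent queueing problem, Borovkov (1977) obtained rates of convergence in the Lévy and uniform metrics. Enikeeva et al. (2001) treated the renewal model by Markov chain perturbation methods. These work with weighted total variation, which does not regard a slightly shifted atom as a small error. For Poisson arrivals, Gordienko and Vázquez-Ortega (2016) proved bounds in Kantorovich and weighted Kantorovich distances. Kanellopoulos (2025) proved polynomially weighted integral bounds in the same model, under a contraction condition.

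A related literature evaluates the worst case over a set of models. Blanchet and Murthy (2019) bound finite-horizon ruin probabilities over transport balls on path space. Birghila and Pflug (2019) introduce the contorted Wasserstein distance $WD$, which charges displacements of large losses at a power $s$. Birghila et al. (2021) show that the worst-case tail of a single loss over such a ball is of order $x^{-s}$.

In support of their distance, Birghila and Pflug (2019, proposition 4.1(3)) state that the ruin probabilities of two renewal models with the same claim times and regularly varying claim tails satisfy
$$|\psi(u,F)-\psi(u,G)|\le C\cdot WD(F,G)\tag{1}$$
for large enough capital $u$. The threshold for $u$ comes from an asymptotic formula and depends on $F$ and $G$. Since the left side tends to zero in any case, (1) in this form gives no guarantee at a given capital or over an ambiguity set.

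Our first aim is to find the guarantee that does hold. Proposition 3.2 gives the exact order of the largest possible error, for all capitals, all distances up to one and every waiting-time law with finite mean. The answer depends on the small-scale behaviour of the waiting times, although these are never perturbed. For example, (1) fails at every fixed capital for gamma or Weibull waiting times with shape below one, which describe clustered events. We know of no earlier two-sided estimate of this kind. Our constants, unlike those in the Poisson results above, are not given explicitly.

Our second aim concerns the changing climate that motivates Birghila and Pflug. A changing claim distribution need not stay at one point of the ambiguity set. Proposition 4.1 computes the asymptotic cost of this drift. It also shows that without contortion no amount of capital gives a nontrivial guarantee.

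Section 2 fixes the model. Section 3 determines the modulus of continuity, and section 4 treats fixed and drifting alternative models. Examples follow in section 5. Two auxiliary lemmas are proved in the appendix.

## 2 Preliminaries and notations

We write $X^F$ for a non-negative random variable with distribution function $F$, and $\bar F=1-F$.

**Contorted Wasserstein distance.** Fix real numbers $s\ge1$ and $x_q>0$. Let $\varphi(x)=x$ for $x\le x_q$ and $\varphi(x)=x_q^{1-s}x^s$ for $x>x_q$.

**Definition 2.1** (Birghila and Pflug (2019)). The contorted Wasserstein distance is
$$WD(F,G)=\min \mathbb E|\varphi(X^F)-\varphi(X^G)|=\int_0^\infty|F(x)-G(x)|\,\varphi'(x)\,dx,$$
where the minimum is over all couplings. The ball around a baseline $\hat F$ is $\mathcal P_r(\hat F)=\{F:WD(F,\hat F)\le r\}$.

The function $\varphi$ is convex, $\varphi'\ge1$, and $\varphi'(x)$ lies between two positive multiples of $(1+x)^{s-1}$. For $s=1$ one recovers the usual Wasserstein distance.

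**Renewal model.** The claims $X_n\sim F$ and the waiting times $Y_n\ge0$ form independent i.i.d. sequences. We scale time so that the premium rate is one, and write $Y$ for a generic waiting time.

**Definition 2.2.** Let $S_n=\sum_{i\le n}(X_i-Y_i)$ and $M^F=\sup_{n\ge0}S_n$. The ruin probability with initial capital $u$ is $\psi(u,F)=\mathbb P(M^F>u)$.

Unless stated otherwise, the variables $X^F,Y,M^F,M^G$ in one expression are independent. In particular,
$$M^F\overset d=(X^F+M^F-Y)_+ .\tag{2}$$

Put $\mu(t)=\sup\{\mathbb EX^F:F\in\mathcal P_t(\hat F)\}$. The following assumption is in force throughout.

**Assumption 2.1.** The baseline $\hat F$ has a finite $s$-th moment, $r>0$, and $\mu(r)<\mathbb EY<\infty$.

Since $\mu(r)\le\mu(0)+r$, every radius $0<r<\mathbb EY-\mu(0)$ qualifies. We write
$$\mathcal P=\mathcal P_r(\hat F),\qquad K=\sup_{F\in\mathcal P}\mathbb E(1+X^F)^s<\infty .$$
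The letters $c,C$ denote positive constants that may change from line to line. Unless indicated, they depend only on $s,x_q,\hat F,r$ and the law of $Y$. We write $f\asymp g$ if $cg\le f\le Cg$.

**Lemma 2.1.** There is $\eta>0$ such that, for all $F\in\mathcal P$ and $x\ge0$:

1. $\mathbb P(M^F=0)\ge\eta$, and $\sum_{n\ge0}\mathbb P(S_n\in J)\le C$ for every interval $J$ of length one.
2. $\mathbb P(x\le M^F\le x+1)+\mathbb P(x\le X^F+M^F\le x+1)\le C(1+x)^{-s}$.
3. $\mathbb E(1+M^F)^{s-1}\le C$.

These are uniform versions of familiar facts. Compare Asmussen et al. (2002) for part 2 and Kiefer and Wolfowitz (1956) for part 3. The proof is in the appendix.

## 3 Problem formulation

Two plausible claim distributions are at distance at most $\varepsilon$. The largest possible discrepancy between their ruin probabilities is
$$\omega(u,\varepsilon)=\sup\big\{|\psi(u,F)-\psi(u,G)|:\ F,G\in\mathcal P,\ WD(F,G)\le\varepsilon\big\}.\tag{P$_1$}$$

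We first estimate the discrepancy on average over the capital. For $F,G\in\mathcal P$ and $x\in\mathbb R$, put
$$\Delta(x)=F(x)-G(x),\qquad D(x)=\psi(x,G)-\psi(x,F),$$
$$B(x)=\mathbb P(X^G+M^G>x)-\mathbb P(X^F+M^F>x).$$
All three functions vanish for $x<0$. By (2), and by adding and subtracting $\mathbb P(X^F+M^G>x)$,
$$D(u)=\mathbb EB(u+Y)\quad(u\ge0),\qquad B(x)=\mathbb E\Delta(x-M^G)+\mathbb ED(x-X^F).\tag{3}$$

Let $(S_n)$ be the walk with claims $F$, independent of $Y$ and $M^G$. Iterating (3) gives, for $u\ge0$,
$$D(u)=\sum_{n\ge0}\mathbb E\Big[\Delta(u-S_n+Y-M^G);\ \max_{k\le n}S_k\le u\Big].\tag{4}$$
Indeed, the remainder after $n$ terms is at most $\mathbb E|D(u-S_n)|$, which tends to zero because $S_n\to-\infty$.

**Proposition 3.1.** For all $F,G\in\mathcal P$ and $x\ge0$,
$$\int_x^{x+1}\big(|D(u)|+|B(u)|\big)\,du\le C(1+x)^{1-s}\,WD(F,G).\tag{5}$$
If $s>1$, then also
$$\int_0^\infty(1+u)^{s-2}\,|\psi(u,F)-\psi(u,G)|\,du\le C\cdot WD(F,G).\tag{6}$$

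*Proof.* By (4) and Fubini's theorem,
$$\int_x^{x+1}|D|\le\int_0^\infty|\Delta(y)|\sum_{n\ge0}\mathbb P\big(y+S_n-Y+M^G\in[x,x+1]\big)\,dy.$$
The walk visits $[z,z+1]$ with probability at most $\mathbb P(M^F\ge z)$. By lemma 2.1(1) and the strong Markov property, the expected number of visits is at most $C\,\mathbb P(M^F\ge z)$. Since $Y\ge0$, it follows that
$$\int_x^{x+1}|D|\le C\int_0^\infty|\Delta(y)|\,\mathbb P(y+M^F+M^G\ge x)\,dy.\tag{7}$$

Lemma 2.1(3) gives
$$\mathbb E(1+y+M^F+M^G)^{s-1}\le C(1+y)^{s-1}.$$
Markov's inequality in (7) now proves (5) for $D$. For (6), multiply (7) by $(1+x)^{s-2}$, sum over the integers $x\ge0$, and use $\sum_{0\le x\le z}(1+x)^{s-2}\le C(1+z)^{s-1}$.

It remains to bound $B$, using (3). The first term contributes at most $\int|\Delta(y)|\,\mathbb P(y+M^G\ge x)\,dy$, which has just been estimated. The second contributes at most
$$C\cdot WD(F,G)\ \mathbb E\big(1+(x-X^F)_+\big)^{1-s}.$$
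The last expectation is at most $K(1+x)^{1-s}$, because $1+x\le(1+X^F)(1+(x-X^F)_+)$. ∎

For common claim times, (6) extends the weighted bound of Kanellopoulos (2025, theorem 1) from Poisson to renewal arrivals, and it needs no contraction condition.

To pass from averages to a fixed capital we need the fine structure of $Y$. For $u\ge0$ and $0<\varepsilon\le1$, define
$$\Omega(u,\varepsilon)=\frac{\varepsilon}{(1+u)^{s-1}}+\sup_{y\ge0}\frac{\mathbb P\big(y\le Y<y+\varepsilon(1+u+y)\big)}{(1+u+y)^s}.\tag{8}$$
The second term is a weighted form of Lévy's concentration function. We will show that $\omega\asymp\Omega$. Short waiting times will be handled by local estimates, and long ones by a contraction.

Let $C_0=3\cdot2^{s-1}$. Call $h:[0,\infty)\to[0,\infty)$ *regular* if
$$h(x)\le C_0\max\Big(1,\frac{1+u}{1+x}\Big)^s h(u)\qquad\text{for all }x,u\ge0.$$
Fix $L>0$ with $C_0K\,\mathbb P(Y>L)\le1/2$. For $F\in\mathcal P$, put
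$$T_Ff(u)=\mathbb E\big[f(u+Y-X^F);\ Y>L,\ u+Y-X^F\ge0\big].$$

**Lemma 3.1.**

1. If $f\ge0$ is bounded and measurable, $h$ is regular and $f\le h+T_Ff$, then $f\le2h$.
2. The function $\Omega(\cdot,\varepsilon)$ is regular.

*Proof.* 1. If $x=u+Y-X^F\ge0$, then $1+u\le(1+x)(1+X^F)$. Hence $T_Fh\le C_0K\,\mathbb P(Y>L)\,h\le h/2$. Also $T_F^nf\le2^{-n}\sup f$. The claim follows by iteration.

2. The first term of (8) satisfies the required inequality with constant one. So does the second when $x\le u$, because the interval in its numerator grows with the capital.

Let $x>u$ and $y\ge0$, and put $z=1+x+y$. Cover $[y,y+\varepsilon z)$ by the intervals $[y_j,y_{j+1})$ with $y_j<y+\varepsilon z$, where
$$y_0=y,\qquad y_{j+1}=y_j+\varepsilon(1+u+y_j).$$
Here $1+u+y_j\le2z$, so the total length is at most $3\varepsilon z$. If $N(u)$ denotes the supremum in (8), then
$$\mathbb P(y_j\le Y<y_{j+1})\le N(u)(1+u+y_j)^s\le N(u)\,(2z)^{s-1}\,\frac{y_{j+1}-y_j}{\varepsilon}.$$
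Summing over $j$ gives $N(x)\le C_0N(u)$. ∎

**Lemma 3.2.** For $F\in\mathcal P$, $u\ge0$ and $0<\varepsilon\le1$,
$$\mathbb P\big(u<M^F\le u+\varepsilon(1+u)\big)\le C\,\Omega(u,\varepsilon).$$

*Proof.* Let $\delta=\varepsilon(1+u)$. If $\delta>1$, lemma 2.1(2) gives the bound $C\delta(1+u)^{-s}$, which suffices. Suppose $\delta\le1$. Keep $\delta$ fixed, drop the superscript $F$, and put, for $x\ge0$,
$$f(x)=\mathbb P(x<M\le x+\delta),\qquad h(x)=\sup_{y\ge0}\frac{\mathbb P(y\le Y<y+\delta)}{(1+x+y)^s}.$$
The function $h$ is non-increasing and regular. By (2), $f(x)$ is the probability of the event $\{x<X+M-Y\le x+\delta\}$. We cover this event by three cases.

*Case 1: $Y\le L$.* Then $X+M\in[x,x+L+1]$, which has probability at most $C(1+x)^{-s}$. Given $X+M$, the variable $Y$ is confined to some $[y,y+\delta)$ with $0\le y\le L$. This has probability at most $(1+x+L)^sh(x)$. The contribution is at most $Ch(x)$.

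*Case 2: $x+Y-X<0$.* Since $M\ge0$, we have $X-x-\delta\le Y<X-x$. Given $X$, this has probability at most $(1+X)^sh(x)$. The contribution is at most $Kh(x)$.

*Case 3: $Y>L$ and $x+Y-X\ge0$.* The contribution is $T_Ff(x)$.

Lemma 3.1 yields $f(u)\le Ch(u)\le C\,\Omega(u,\varepsilon)$. ∎

The next proposition is our main result.

**Proposition 3.2.** Under assumption 2.1,
$$\omega(u,\varepsilon)\asymp\Omega(u,\varepsilon)\qquad\text{for all }u\ge0,\ 0<\varepsilon\le1 .$$

*Proof.* **Upper bound.** Let $F,G\in\mathcal P$ with $WD(F,G)\le\varepsilon$, and abbreviate $\Omega(u)=\Omega(u,\varepsilon)$. By (3),
$$|D(u)|\le\mathbb E\big[|B(u+Y)|;\,Y\le L\big]+\mathbb E|\Delta(u+Y-M^G)|+T_F|D|(u).\tag{9}$$
By lemma 3.1, it suffices to bound the first two terms by $C\,\Omega(u)$. For both we use that, on any bounded interval $J$,
$$\sup_J|f|\le\frac1{|J|}\int_J|f|+\sup_{x,x'\in J}|f(x)-f(x')|.\tag{10}$$

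*First term.* Let $\delta=\min(1,\varepsilon(1+u))$, and let $I_j=[u+j\delta,\,u+(j+1)\delta)$ for the integers $0\le j\le L/\delta$. The oscillation of $B$ on $I_j$ is at most
$$\mathbb P(X^F+M^F\in I_j)+\mathbb P(X^G+M^G\in I_j).$$
By (10), (5) and lemma 2.1(2),
$$\sum_j\sup_{I_j}|B|\le C\Big(\frac\varepsilon\delta(1+u)^{1-s}+(1+u)^{-s}\Big)\le C\,\frac\varepsilon\delta\,(1+u)^{1-s}.$$
If $\delta=1$, this is already at most $C\,\Omega(u)$. Otherwise it equals $C(1+u)^{-s}$, while (8) gives $\mathbb P(u+Y\in I_j)\le(1+u+L)^s\,\Omega(u)$ for each $j$. In both cases the first term is at most $C\,\Omega(u)$.

*Second term.* Let $x_j=(1+\varepsilon)^j-1$ and $J_j=[x_j,x_{j+1})$ for $j\ge0$, so that $|J_j|=\varepsilon(1+x_j)$. The oscillation of $\Delta$ on $J_j$ is at most $\mathbb P(X^F\in J_j)+\mathbb P(X^G\in J_j)$. By (10),
$$\sum_j(1+x_j)^s\sup_{J_j}|\Delta|\le\frac1\varepsilon\int_0^\infty(1+x)^{s-1}|\Delta(x)|\,dx+2K\le C.$$
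It is therefore enough to prove that, for every $x\ge0$,
$$\mathbb P\big(x\le u+Y-M^G<x+\varepsilon(1+x)\big)\le C(1+x)^s\,\Omega(u).\tag{11}$$

On $\{M^G\le1+x\}$, condition on $M^G$ and put $y=(x+M^G-u)_+$. The event in (11) forces $Y\in[y,\,y+\varepsilon(1+x))$. If the event can occur at all, then
$$1+x\le1+u+y\le3(1+x).$$
By (8), its conditional probability is at most $3^s(1+x)^s\,\Omega(u)$.

On $\{M^G>1+x\}$, condition on $Y$ and put
$$m=\max\big(1+x,\ u+Y-x-\varepsilon(1+x)\big).$$
The event forces $m<M^G\le m+\varepsilon(1+m)$, and we have $u\le3m$. By lemma 3.2 and the regularity of $\Omega$, its conditional probability is at most $C\,\Omega(m)\le C\,\Omega(u)$.

This proves (11) and the upper bound.

**Lower bound.** Let $\delta_v$ denote the unit mass at $v$. For $0\le v<v'$ and $p\in[0,1]$, take
$$F=(1-p)\hat F+p\,\delta_v,\qquad G=(1-p)\hat F+p\,\delta_{v'}.\tag{12}$$
Then $\Delta=p\,\mathbf 1_{[v,v')}$ and $WD(F,G)=p(\varphi(v')-\varphi(v))$. Both laws belong to $\mathcal P$ if $p\,(\mathbb E\varphi(X^{\hat F})+\varphi(v'))\le r$. All terms of (4) are non-negative.

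First let $y\ge0$ and $z=1+u+y$, and choose
$$v=u+y,\qquad v'=v+\varepsilon z,\qquad p=cz^{-s}.$$
Here $\varphi(v')\le Cz^s$ and $\varphi(v')-\varphi(v)\le C\varepsilon z^s$. So the pair is feasible in (P$_1$) for a small $c$ that does not depend on $u,y,\varepsilon$. The term $n=0$ of (4), restricted to $\{M^G=0\}$, gives
$$D(u)\ge\eta\,c\,z^{-s}\,\mathbb P(y\le Y<y+\varepsilon z).$$

Next choose
$$v=0,\qquad v'=u+4(1+u)\,\mathbb EY/\eta,\qquad p=c\,\varepsilon(1+u)^{-s}.$$
This pair is also feasible for small $c$. If $n+1\le2(1+u)$, then by Markov's inequality the $n$-th term of (4) is at least
$$p\,\eta\ \mathbb P\Big(\sup_kS_k=0,\ Y_1+\dots+Y_n+Y<v'-u\Big)\ge p\,\eta^2/2 .$$
There are at least $1+u$ such indices $n\ge0$. Hence $D(u)\ge c\,\varepsilon(1+u)^{1-s}$.

Thus $\omega$ dominates a constant multiple of each term of (8). ∎

We can now say exactly when (1) holds.

**Corollary 3.1.**

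1. Fix $u\ge0$. Inequality (1) holds for all $F,G\in\mathcal P$, with some constant, if and only if $Y$ has a density $f_Y$ with $f_Y(y)\le C(1+y)^{s-1}$. In that case one constant serves for all $u$.
2. The bound
$$|\psi(u,F)-\psi(u,G)|\le C(1+u)^{1-s}\,WD(F,G)$$
holds for all $u\ge0$ and $F,G\in\mathcal P$ if and only if $Y$ has a bounded density. No faster decay in $u$ is possible.
3. For every law of $Y$ and all $F,G\in\mathcal P$, inequality (1) holds whenever $1+u\ge WD(F,G)^{-1/s}$. If $Y$ has an atom, this order is sharp: $\omega(u,\varepsilon)/\varepsilon\to\infty$ whenever $\varepsilon(1+u)^s\to0$.

*Proof.* Pairs with $WD(F,G)>1$ satisfy all the asserted upper bounds, since $|D(u)|\le C(1+u)^{1-s}$ by lemma 2.1(3). For the other pairs, apply proposition 3.2 with $\varepsilon=WD(F,G)$. The density bounds in parts 1 and 2 give $\Omega\le C\varepsilon$ and $\Omega\le C\varepsilon(1+u)^{1-s}$, respectively.

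Conversely, suppose that $\omega(u,\varepsilon)\le A\varepsilon$ for all $\varepsilon\le1$. Taking $\varepsilon=\delta/(1+u+y)$ in proposition 3.2 gives
$$\mathbb P(y\le Y<y+\delta)\le CA\,\delta\,(1+u+y)^{s-1}\qquad(y\ge0,\ 0<\delta\le1).$$
So $Y$ has a density bounded by $CA(1+u+y)^{s-1}$. This proves part 1. For part 2, take $A=C(1+u)^{1-s}$ and let $u\to\infty$. The first term of (8) excludes faster decay.

For part 3, the supremum in (8) is always at most $(1+u)^{-s}$. It is at least $c(1+u)^{-s}$ when $Y$ has an atom. ∎

**Remark 3.1.** If $\hat F$ has a regularly varying tail, so do the laws (12). Restricting to regularly varying claims therefore does not change these conclusions.

**Remark 3.2.** The upper bounds use only the bounds $\mu(r)<\mathbb EY$ and $K$ on the moments. They therefore also apply after insurance. Let $I(0)=0$ and $0\le I'\le1$, as for an XL contract. The retention $R(x)=x-I(x)$ satisfies $(\varphi\circ R)'\le\varphi'$, so passing to retained claims does not increase $WD$. One only has to rescale $Y$ by the net premium rate and require the net profit condition uniformly for the retained claims.

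## 4 Alternative models

We now turn to the worst case over the whole ball. If one alternative model governs all claims, the problem is
$$\psi_{\rm fix}(u)=\sup_{F\in\mathcal P}\psi(u,F).\tag{P$_2$}$$

**Definition 4.1.** A *drifting model* is a sequence $(X_n,Y_n)_{n\ge1}$ with the following property. Given the first $n-1$ pairs, $X_n$ and $Y_n$ are independent, $Y_n$ is distributed as $Y$, and the law of $X_n$ belongs to $\mathcal P$.

The corresponding problem is
$$\psi_{\rm drift}(u)=\sup_{\text{drifting models}}\mathbb P\Big(\sup_nS_n>u\Big).\tag{P$_3$}$$

For $s>1$, lemma 2.1(3) shows that $\psi(u,F)=o(u^{1-s})$ for each single $F\in\mathcal P$. The worst case turns out to have exact order $u^{1-s}$, so it cannot be read off from the asymptotics of any one model.

Write $a_F=\mathbb EY-\mathbb EX^F$, and put
$$\Lambda=\sup_{0\le t\le r}\frac{r-t}{\mathbb EY-\mu(t)}.$$
Here a part $t$ of the radius is spent on reducing the safety margin, and the rest on rare large claims. If $r<a_{\hat F}$, then $\mu(t)\le\mu(0)+t$ gives simply $\Lambda=r/a_{\hat F}$.

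The upper bounds rest on the following lemma, which is proved in the appendix. It is a uniform version of the supermartingale method for heavy tails; see Blanchet and Glynn (2008) and Denisov and Wachtel (2012).

**Lemma 4.1.** Let $s>1$, $\theta\in(0,1/4)$ and $A,x_1>0$. Let $k$ be locally Lipschitz on $(0,\infty)$, with
$$A^{-1}x^{-s}\le k(x)\le Ax^{-s},\qquad|k'(x)|\le Ax^{-s-1}\ \text{ a.e.}$$
Suppose that every conditional claim law $F$ of a drifting model satisfies
$$\bar F((1-\theta)x)\le(1-\theta)\,a_F\,k(x)\qquad(x\ge x_1).\tag{13}$$
Then its ruin probability at $u>0$ is at most $\int_u^\infty k(x)\,dx+(x_0/u)^s$. Here $x_0$ depends only on $\theta,A,x_1$ and the standing data.

**Proposition 4.1.** Let assumption 2.1 hold. If $s>1$, then as $u\to\infty$,
$$\psi_{\rm fix}(u)\sim\frac{(s-1)^{s-1}}{s^s}\,\frac{\Lambda u}{\varphi(u)},\qquad \psi_{\rm drift}(u)\sim\frac1{s-1}\,\frac{\Lambda u}{\varphi(u)}.$$
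In particular, $\psi_{\rm drift}(u)/\psi_{\rm fix}(u)\to(s/(s-1))^s$.

If $s=1$, then $\psi_{\rm fix}(u)\le1-\eta$ and $\psi_{\rm drift}(u)=1$ for all $u\ge0$.

The statements remain true if (P$_3$) is restricted to deterministic sequences of claim laws.

*Proof.* **Splitting the radius.** Let $s>1$ and $\theta\in(0,1/4)$. We claim that, for all large $z$ and all $F\in\mathcal P$,
$$\mathbb E[\varphi(X^F);\,X^F>z]\le(\Lambda+\theta)\,a_F.\tag{14}$$

Couple $X\sim F$ and $\hat X\sim\hat F$ optimally, and put $b=\mathbb E[|\varphi(X)-\varphi(\hat X)|;\,X>z]$. Let $X'$ equal $\hat X$ on $\{X>z\}$ and $X$ elsewhere. The law of $X'$ belongs to $\mathcal P_{r-b}(\hat F)$. Therefore
$$b\le\Lambda\big(\mathbb EY-\mu(r-b)\big)\le\Lambda(\mathbb EY-\mathbb EX')\le\Lambda\big(a_F+\mathbb E[X;X>z]\big).$$

The left side of (14) is at most $b+\mathbb E[\varphi(\hat X);X>z]$. Both $\mathbb E[X;X>z]$ and $\mathbb E[\varphi(\hat X);X>z]$ tend to zero uniformly in $F$. This is because $\mathbb E[X;X>z]\le Kz^{1-s}$, $\mathbb P(X>z)\le Kz^{-s}$ and $\varphi(\hat X)$ is integrable. Since $a_F\ge\mathbb EY-\mu(r)>0$, claim (14) follows.

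**Upper bounds.** By (14), $\bar F(z)\le(\Lambda+\theta)a_F/\varphi(z)$ for large $z$. So lemma 4.1 applies to every drifting model with
$$k(x)=(\Lambda+\theta)(1-\theta)^{-s-1}x_q^{s-1}x^{-s}.$$
Letting $u\to\infty$ and then $\theta\to0$ gives the upper bound for $\psi_{\rm drift}$.

For a fixed $F\in\mathcal P$, let $\chi$ equal zero on $[0,1-2\theta]$, equal one on $[1-\theta,\infty)$, and be linear in between. Put
$$k_F(x)=\theta x^{-s}+\frac{\mathbb E\chi(X^F/x)}{(1-\theta)a_F}.$$
Condition (13) holds for all $x>0$. Moreover,
$$\mathbb E\chi(X^F/x)\le\bar F((1-2\theta)x),\qquad\Big|\frac d{dx}\mathbb E\chi(X^F/x)\Big|\le\frac{\bar F(x/2)}{\theta x}.$$
Hence lemma 4.1 applies with a constant $A$ that does not depend on $F$. With $v=(1-2\theta)u$ it gives
$$\psi(u,F)\le\frac{\theta u^{1-s}}{s-1}+\frac{\mathbb E(X^F-v)_+}{(1-\theta)(1-2\theta)\,a_F}+\Big(\frac{x_0}u\Big)^s.$$

Let $c_s=(s-1)^{s-1}/s^s$. For $x>v\ge x_q$, maximizing $(x-v)/x^s$ shows that $x-v\le c_s\,v\,\varphi(x)/\varphi(v)$. So (14) gives, for large $v$,
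$$\mathbb E(X^F-v)_+\le c_s(\Lambda+\theta)\,a_F\,\frac v{\varphi(v)}.$$
Take the supremum over $F$, let $u\to\infty$, and then let $\theta\to0$. This gives the upper bound for $\psi_{\rm fix}$.

**Lower bounds.** Now let $s\ge1$. Choose $t\in[0,r)$, $F_0\in\mathcal P_t(\hat F)$ and $b\in(0,r-t)$, and write $a=a_{F_0}$. These choices can make $b/a$ arbitrarily close to $\Lambda$.

For large $y$ and $p=b/\varphi(y)$, the law $(1-p)F_0+p\,\delta_y$ belongs to $\mathcal P$. Indeed, its distance from $\hat F$ is at most $t+b+p\,\mathbb E\varphi(X^{F_0})$.

Given large deterministic levels $y_n$, draw $X_n^0\sim F_0$ independently. Then replace $X_n^0$ by $y_n$ with probability $p_n=b/\varphi(y_n)$, independently of everything else. By the strong law of large numbers, the event
$$E_u=\Big\{u+\sum_{i\le n}Y_i-\sum_{i<n}X_i^0<(1+\theta)(u+an)\ \text{ for all }n\ge1\Big\}$$
has probability tending to one as $u\to\infty$.

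Suppose that $y_n\ge(1+\theta)(u+an)$ for all $n\le n_0$, where $n_0\le\infty$. On $E_u$, a first replacement among these indices leaves a negative surplus. The ruin probability is therefore at least
$$\mathbb P(E_u)\Big(1-\exp\Big(-\sum_{n\le n_0}p_n\Big)\Big).\tag{15}$$

For (P$_2$) with $s>1$, take the constant level $y_n=(1+\theta)su/(s-1)$ and $n_0=\lfloor u/((s-1)a)\rfloor$. For (P$_3$), take $y_n=(1+\theta)(u+an)$ and $n_0=\infty$. When $s>1$, the sum in (15) is asymptotic, respectively, to
$$\frac{b}{a(1+\theta)^s}\,\frac{c_s\,u}{\varphi(u)}\qquad\text{and}\qquad\frac{b}{a(1+\theta)^s}\,\frac{u}{(s-1)\varphi(u)}.$$
Let $\theta\to0$ and $b/a\to\Lambda$ to obtain the two lower bounds.

When $s=1$, the sum for (P$_3$) diverges, so $\psi_{\rm drift}(u)\to1$ as $u\to\infty$. A non-increasing function with values in $[0,1]$ and this limit equals one everywhere. Finally, $\psi_{\rm fix}\le1-\eta$ by lemma 2.1(1). ∎

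## 5 Examples

Table 1 evaluates (8) in three cases. In the second row the density is non-increasing and $\mathbb P(Y<\delta)\asymp\min(1,\delta^\kappa)$.

*Table 1: Order of the largest error in the ruin probability.*

| Waiting time | Order of $\omega(u,\varepsilon)$ |
|---|---|
| Bounded density (exponential, Erlang, lognormal) | $\varepsilon(1+u)^{1-s}$ |
| Gamma or Weibull with shape $\kappa<1$ | $\varepsilon(1+u)^{1-s}+\varepsilon^\kappa(1+u)^{\kappa-s}$ |
| Any law with an atom | $\varepsilon(1+u)^{1-s}+(1+u)^{-s}$ |

Lipschitz continuity can still fail when one of the two models is a fixed smooth baseline, although the exponent improves.

**Proposition 5.1.** Suppose, in addition to assumption 2.1, that $\hat F$ has a bounded, continuous and positive density on $[0,\infty)$. Let $Y$ be gamma or Weibull with shape $\kappa\in(0,1]$. Then, for each fixed $u\ge0$,
$$\sup_{G\in\mathcal P_\varepsilon(\hat F)}|\psi(u,G)-\psi(u,\hat F)|\asymp\varepsilon^{(1+\kappa)/2}\qquad\text{as }\varepsilon\to0,$$
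with constants that may depend on $u$.

*Proof.* Use the notation of section 3 with $F=\hat F$, and let $\varepsilon\le\min(1,r)$. The function $B$ is a non-increasing function minus a Lipschitz function, whose constant is at most the supremum of the baseline density. Hence $|B|\ge|B(x)|-C\sqrt\varepsilon$ throughout one of the intervals $[x-\sqrt\varepsilon,x]$ and $[x,x+\sqrt\varepsilon]$. By (5), it follows that $\sup|B|\le C\sqrt\varepsilon$.

The density $f_Y$ is non-increasing and of order $y^{\kappa-1}$ near zero. So (3) and (5) give
$$|D(u)|\le C\sqrt\varepsilon\ \mathbb P(Y\le\sqrt\varepsilon)+C\varepsilon\sum_{j\ge0}f_Y(\sqrt\varepsilon+j)\le C\varepsilon^{(1+\kappa)/2}.$$

For the lower bound, obtain $G$ by moving the baseline mass of $[u,u+\delta)$ to the point $u+\delta$. Then $\Delta\ge0$ and $WD(\hat F,G)\le C\delta^2$. By (4),
$$D(u)\ge\eta\,\mathbb E\Delta(u+Y)\ge c\,\delta\,\mathbb P(\delta/2\le Y<\delta)\ge c\,\delta^{1+\kappa}.$$
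Take $\delta$ to be a small multiple of $\sqrt\varepsilon$. ∎

For an illustration, take $s=2$ and a generalized Pareto baseline on $[0,\infty)$ with shape $0.45$. These are the power and shape used by Birghila and Pflug (2019) for tornado losses. If the waiting times are Weibull with shape $1/2$, a small radius $\varepsilon$ can change the ruin probability by an amount of order $\varepsilon^{3/4}$.

For any waiting-time law with finite mean and any radius $0<r<a_{\hat F}$, proposition 4.1 gives
$$\psi_{\rm fix}(u)\sim\frac{r\,x_q}{4\,a_{\hat F}\,u},\qquad\psi_{\rm drift}(u)\sim\frac{r\,x_q}{a_{\hat F}\,u}.$$
As the target ruin probability tends to zero, protection against drift thus requires four times as much capital.

## 6 Conclusion

Under assumption 2.1, the contorted Wasserstein distance controls local averages of the ruin probability in every renewal model. At a given capital, the exact order of the guarantee also involves the concentration of the waiting time, through (8). The Lipschitz bound with the best decay in the capital holds precisely for bounded waiting-time densities.

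Contortion is essential when the claim distribution can drift inside the ambiguity set. For $s>1$ the drift costs the asymptotic factor $(s/(s-1))^s$, whereas for $s=1$ the worst-case ruin probability is one.

## Appendix

*Proof of lemma 2.1.* We drop the superscript $F$.

1. Choose $\ell$ and $b>0$ with $\mathbb E\min(Y,\ell)-\mu(r)=2b$. The variable $W=X-\min(Y,\ell)+b$ satisfies $W\ge-\ell$ and $\mathbb EW\le-b$. Let $M'$ be the maximum of a random walk with steps distributed as $W$, taken independent of $W$.

Then $(M'+W)_+$ has the same law as $M'$, and the two differ by at most $|W|$. Truncation and dominated convergence show that their difference has mean zero. This says that $\mathbb E(M'+W)_-=-\mathbb EW\ge b$. As $(M'+W)_-\le\ell$, we obtain $\mathbb P(M'=0)\ge b/\ell=:\eta$. Consequently
$$\mathbb P(S_k\le-bk\text{ for all }k)\ge\eta,$$
and in particular $\mathbb P(M=0)\ge\eta$.

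The event $\{S_n\in J,\ S_{n+k}-S_n\le-bk\text{ for all }k\}$ has probability at least $\eta\,\mathbb P(S_n\in J)$. At most $1+1/b$ of these events can occur together. Hence $\sum_n\mathbb P(S_n\in J)\le(1+1/b)/\eta$.

2. Let $H$ be the defective law of the first strictly positive value of $(S_n)$. Its mass is $\mathbb P(M>0)\le1-\eta$. The law of $M$ is $\mathbb P(M=0)\sum_{n\ge0}H^{*n}$; see Feller (1971, chapter XII).

If $S_{n-1}\le0$ and $S_n\ge x$, then $X_n\ge x$. Conditioning on the last step and using part 1,
$$H([x,x+1])\le\sum_{n\ge0}\mathbb P\big(X\ge x,\ S_n+X-Y\in[x,x+1]\big)\le C\,\mathbb P(X\ge x).\tag{16}$$
If $n$ ladder heights have sum at least $x$, one of them is at least $x/n$. Therefore
$$H^{*n}([x,x+1])\le n(1-\eta)^{n-1}\sup_{y\ge x/n}H([y,y+1])\le Cn^{s+1}(1-\eta)^{n-1}(1+x)^{-s}.$$
Summing over $n$ proves the bound for $M$. For $X+M$, apply this bound on $\{X\le x/2\}$, and use $\mathbb P(X>x/2)\le C(1+x)^{-s}$.

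3. By (16), $\int(1+x)^{s-1}H(dx)\le C\,\mathbb E(1+X)^s\le C$. Also,
$$(1+x_1+\dots+x_n)^{s-1}\le n^{s-1}\sum_i(1+x_i)^{s-1}.$$
Hence $\int(1+x)^{s-1}H^{*n}(dx)\le Cn^s(1-\eta)^{n-1}$ for $n\ge1$, which is summable. ∎

*Proof of lemma 4.1.* In this proof constants may depend on $\theta$ and $A$, but not on $x_0$, which is chosen at the end. For $x>0$, put
$$V(x)=\int_x^\infty k(z)\,dz+(x_0/x)^s,\qquad h=-V'.$$
The hypotheses on $k$ give
$$|h'(x)|\le Ch(x)/x\ \text{ a.e.},\qquad V(\theta x)\le Cx\,h(x).$$
The first inequality implies $|h(x')-h(x)|\le C\zeta h(x)$ whenever $|x'-x|\le\zeta x$ and $0<\zeta\le1/2$.

Let $\tilde V=\min(V,1)$ on $(0,\infty)$ and $\tilde V=1$ elsewhere. We claim that, for every real $x$ and every $F\in\mathcal P$ satisfying (13),
$$\mathbb E\tilde V(x+Y-X^F)\le\tilde V(x).\tag{17}$$
This is clear if $\tilde V(x)=1$. Otherwise $x>x_0$ and $\tilde V(x)=V(x)$. Write $X=X^F$ and $Y'=\min(Y,\zeta x)$. Since $\tilde V$ is non-increasing,
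$$\tilde V(x+Y-X)\le\begin{cases}V(x)+h(x)\big(X-Y'+C\zeta(X+Y)\big),&X\le\zeta x,\\ Cx\,h(x),&\zeta x<X\le(1-\theta)x,\\ 1,&X>(1-\theta)x.\end{cases}$$
Taking expectations, the left side of (17) minus the right side is at most
$$h(x)\Big[\mathbb EX-\mathbb EY'\cdot F(\zeta x)+2C\zeta\,\mathbb EY+Cx\bar F(\zeta x)\Big]+\bar F((1-\theta)x).$$

We have $\bar F(\zeta x)\le K(\zeta x)^{-s}$ and $s>1$. So, as $x\to\infty$, the bracket tends to $-a_F+2C\zeta\,\mathbb EY$, uniformly in $F\in\mathcal P$. Recall that $a_F\ge\mathbb EY-\mu(r)>0$. We may therefore choose first $\zeta$ and then $x_0\ge x_1$ so that the bracket is at most $-(1-\theta)a_F$ for $x\ge x_0$. Since $h\ge k$, condition (13) now gives (17).

Thus $\tilde V(u-S_n)$ is a non-negative supermartingale that equals one at the time of ruin. The ruin probability is at most $\tilde V(u)\le V(u)$. ∎

## References

Asmussen, S., Kalashnikov, V., Konstantinides, D., Klüppelberg, C. and Tsitsiashvili, G. (2002). A local limit theorem for random walk maxima with heavy tails. *Statistics & Probability Letters* 56, 399–404.

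Birghila, C., Aigner, M. and Engelke, S. (2021). Distributionally robust tail bounds based on Wasserstein distance and $f$-divergence. arXiv:2106.06266.

Birghila, C. and Pflug, G. Ch. (2019). Optimal XL-insurance under Wasserstein-type ambiguity. *Insurance: Mathematics and Economics* 88, 30–43.

Blanchet, J. and Glynn, P. (2008). Efficient rare-event simulation for the maximum of heavy-tailed random walks. *Annals of Applied Probability* 18, 1351–1378.

Blanchet, J. and Murthy, K. (2019). Quantifying distributional model risk via optimal transport. *Mathematics of Operations Research* 44, 565–600.

Borovkov, A. A. (1977). Some estimates of the convergence rate in stability theorems. *Teoriya Veroyatnostei i ee Primeneniya* 22, 689–699.

Denisov, D. and Wachtel, V. (2012). Martingale approach to subexponential asymptotics for random walks. *Electronic Communications in Probability* 17.

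Embrechts, P. and Veraverbeke, N. (1982). Estimates for the probability of ruin with special emphasis on the possibility of large claims. *Insurance: Mathematics and Economics* 1, 55–72.

Enikeeva, F., Kalashnikov, V. and Rusaityte, D. (2001). Continuity estimates for ruin probabilities. *Scandinavian Actuarial Journal* 2001(1), 18–39.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

Gordienko, E. and Vázquez-Ortega, P. (2016). Simple continuity inequalities for ruin probability in the classical risk model. *ASTIN Bulletin* 46, 801–814.

Kanellopoulos, L. (2025). Some continuity estimates for ruin probability and other ruin-related quantities. arXiv:2511.12218.

Kiefer, J. and Wolfowitz, J. (1956). On the characteristics of the general queueing process, with applications to random walk. *Annals of Mathematical Statistics* 27, 147–161.

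Sparre Andersen, E. (1957). On the collective theory of risk in case of contagion between claims. *Transactions of the XVth International Congress of Actuaries* 2, 219–229.
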